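# What a Binary Dynamic Time Warping Oracle Reveals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, Woodruff, Zhang and Zhang showed that some pairs of binary sequences have the same dynamic time warping (DTW) distance to every binary query. They recovered a sequence of length at most $n$, up to this equivalence, with $2n$ queries. We ask how much of the sequence survives in its equivalence class, and answer exactly. Two sequences are equivalent if and only if they have the same first and last runs and their remaining run lengths have the same *rainflow count*, a statistic used in the analysis of metal fatigue. Through a bijection with overpartitions, the $2^n$ sequences of length $n$ fall into only $(1+o(1))\,e^{\pi\sqrt n}/(2\pi^2)$ classes. We then determine the query complexity of recovering the class for every number of rounds. It is $\Theta(n)$ in one round, $\Theta(\sqrt{n\log n})$ in two, and $\Theta(\sqrt n)$ in three or more. The algorithms are deterministic and the lower bounds allow randomization. Finally, exact binary DTW has one-way communication complexity and streaming space complexity $\Theta(\sqrt n)$, whereas three letters are known to require $\Omega(n)$ bits.

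## 1 Introduction

We study what can be learned about a hidden binary sequence $s$ of length at most $n$ from its DTW distances to other binary sequences. The distance $d_{\mathrm{DTW}}(s,q)$ is the least number of mismatches left after stretching $s$ and $q$ to a common length by repeating characters.

Hu et al. [HLWZZ23] introduced this problem in their work on non-decomposable distance oracles. They found that no binary query separates $010110$ from $011010$, so the most one can recover is an *equivalence class* of indistinguishable sequences. They showed that $2n$ fixed queries identify the class and that $\Omega(n)$ fixed queries are necessary. They remarked that the classes are not simple to describe, and obtained exact recovery by allowing extra characters in the queries. Their recent work [HLWZZ26] achieves exact recovery with $3n$ fixed queries and one extra character.

These bounds are all linear, which might suggest that binary queries miss only a little. We ask: *how much does the binary oracle know?* The answer is about $4.53\sqrt n$ bits, and we identify them. This matters for the distance embeddings that motivate [HLWZZ23]. A classifier that sees binary data only through DTW distances to binary sequences is constant on each class, however many reference sequences it uses.

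### 1.1 Our Contribution and Results

**Assumptions.** Inputs and queries are nonempty binary sequences. The bound $n$ is known, but the length of $s$ is not. An *$r$-round algorithm* submits $r$ batches of queries, each chosen after the earlier answers are seen, and outputs a member of the class of $s$. Its cost is the worst-case total number of queries. A randomized algorithm must succeed with probability at least $2/3$ on every input. On binary sequences the $p$-DTW distance is $d_{\mathrm{DTW}}^{1/p}$, so all results also hold for $p$-DTW with $p<\infty$.

#### 1.1.1 Characterizing Indistinguishable Sequences

List the run lengths of $s$, omitting the first and the last. Whenever three consecutive entries $x,h,y$ satisfy $h\le\min(x,y)$, replace them by the single entry $x-h+y$ and record a *cycle* $h$. The list that remains at the end is the *residue*.

**Theorem 1.1 (Informal, see Theorem 4.5).** *Two sequences are indistinguishable if and only if they have the same first run, last run, residue and multiset of cycles.*

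For example, the lists $(3,1,3,2,4)$ and $(1,1,2,2,7)$ both have cycles $\{1,2\}$ and residue $(7)$. Hence no binary query separates $0\,1^3\,0\,1^3\,0^2\,1^4\,0$ from $0\,1\,0\,1^2\,0^2\,1^7\,0$. Corollary 4.6 lists the sequences that can be recovered exactly.

#### 1.1.2 Counting the Equivalence Classes

**Theorem 1.2 (See Theorem 4.7).** *The sequences of length $n$ form $(1+o(1))\,e^{\pi\sqrt n}/(2\pi^2)$ equivalence classes.*

We also give an exact formula. Its first values are $2,4,8,16,32,62,116,210$.

#### 1.1.3 Optimal Recovery in Any Number of Rounds

**Theorem 1.3 (See Theorems 5.1 and 5.3).** *The deterministic and randomized query complexities of recovering the equivalence class are $\Theta(n)$ in one round, $\Theta(\sqrt{n\log n})$ in two rounds, and $\Theta(\sqrt n)$ in three or more rounds, including unlimited adaptivity.*

The deterministic one-round case is due to [HLWZZ23]. Their $\Omega(n)$ bound (Theorems 1.4 and 6.4 there) is worded for any algorithm, but its proof fixes the query set in advance. Theorem 1.3 shows that this restriction is essential.

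#### 1.1.4 Sketching and Streaming

Braverman et al. [BCKWY19] proved that one-way protocols for DTW need $\Omega(n)$ bits over every metric space with at least three points, even for a constant-factor approximation. Two points behave differently.

**Theorem 1.4 (See Theorem 6.1).** *Exact binary DTW has one-way communication complexity and one-pass space complexity $\Theta(\sqrt n)$ bits, with or without randomization.*

**Summary.** The table compares our results with the best earlier bounds that we know of.

| Quantity | Earlier | This paper | Position |
|---|---|---|---|
| Classes of length $n$ | at most $2^n$ | $\sim e^{\pi\sqrt n}/(2\pi^2)$ | Theorem 4.7 |
| Queries, one round | $\Theta(n)$, deterministic | $\Theta(n)$, also randomized | Theorem 5.1 |
| Queries, two rounds | at most $2n$ | $\Theta(\sqrt{n\log n})$ | Theorems 5.1, 5.3 |
| Queries, three or more rounds | at most $2n$ | $\Theta(\sqrt n)$ | Theorems 5.1, 5.3 |
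| One-way or streaming bits | $O(n)$ | $\Theta(\sqrt n)$ | Theorem 6.1 |

### 1.2 Paper Roadmap

Section 2 gives the definitions and Section 3 outlines the proofs. Section 4 characterizes and counts the classes. Section 5 treats query complexity, and Section 6 treats communication and streaming. Related work and open problems are in Sections 7 and 8.

## 2 Preliminaries

We write $(x)_+=\max(x,0)$ and use $\uplus$ for the union of multisets. For a list or multiset $A$, we write $\#A$ for its number of entries and $\operatorname{sum}(A)$ for their sum. All lists consist of positive integers.

**Definition 2.1 (DTW and Equivalence).** A *run* is a maximal constant substring. An *expansion* of a sequence is obtained by lengthening some of its runs. The distance $d_{\mathrm{DTW}}(s,q)$ is the minimum Hamming distance between equally long expansions of $s$ and $q$. We write $s\equiv s'$ if $d_{\mathrm{DTW}}(s,q)=d_{\mathrm{DTW}}(s',q)$ for every binary $q$.

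The distance is zero exactly when the two sequences have the same first character and the same number of runs.

**Definition 2.2 (Inner List).** The *inner list* $\operatorname{in}(s)$ is the list of the lengths of all runs of $s$ other than the first and the last. For a list $a=(a_1,\dots,a_m)$ and $i,j\in\{0,1\}$, let $a^{ij}=(a_{1+i},\dots,a_{m-j})$. This list is empty if $m\le i+j$.

**Definition 2.3 (Min 1-Separated Sum).** $\operatorname{MSS}(a,r)$ is the least sum of $r$ pairwise non-adjacent entries of $a$. It is $+\infty$ unless $0\le r\le\lceil \#a/2\rceil$.

**Definition 2.4 (Trimming).** A *trimming* $(s^*,q^*)$ of $(s,q)$ is formed as follows. If the first characters differ, delete the first run of one of the two sequences. If the last characters differ, delete the last run of one of the two sequences. Both sequences must stay nonempty. We write $\operatorname{del}(s^*,q^*)$ for the number of deleted characters.

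We use the following reduction of Abboud, Backurs and Vassilevska Williams [ABW15]. In this form it is Observation 4 of [SFN20], applied at both ends, followed by Theorem 2 of [SFN20].

**Theorem 2.1 (DTW-to-MSS Reduction).** *If $s$ and $q$ are not both constant, then*
$$d_{\mathrm{DTW}}(s,q)=\min_{(s^*,q^*)}\Big[\operatorname{del}(s^*,q^*)+\operatorname{MSS}\Big(\operatorname{in}(x),\tfrac12\big|\#\mathrm{runs}(s^*)-\#\mathrm{runs}(q^*)\big|\Big)\Big].$$
*The minimum is over all trimmings, and $x$ is whichever of $s^*,q^*$ has more runs (either one in a tie).*

**Definition 2.5 (Rainflow Decomposition).** A *cancellation* replaces consecutive entries $x,h,y$ with $h\le\min(x,y)$ by $x-h+y$, and records $h$. A list is *irreducible* if it admits no cancellation. If some sequence of cancellations turns a nonempty list $a$ into an irreducible list $\rho$ and records the multiset $C$, then $(C,\rho)$ is a *decomposition* of $a$.

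In an irreducible list, $\rho_{t-1}\ge\rho_t$ forces $\rho_t>\rho_{t+1}$. So the nonempty irreducible lists are exactly those of the form
$$\rho=(u_1,\dots,u_p,\underbrace{M,\dots,M}_{\nu},v_{p'},\dots,v_1),\qquad \nu\in\{1,2\},\tag{1}$$
with $u_1<\dots<u_p<M$ and $v_1<\dots<v_{p'}<M$. We call $U=\{u_1,\dots,u_p\}$ and $V=\{v_1,\dots,v_{p'}\}$ the *flanks*. Either may be empty. Every decomposition satisfies
$$\#a=\#\rho+2\,\#C,\qquad \operatorname{sum}(a)=\operatorname{sum}(\rho)+2\operatorname{sum}(C).\tag{2}$$

Since $x-h+y\ge\max(x,y)\ge h$, the maximum of the list never decreases, and every element of $C$ is at most $M$. This is the only constraint on $(C,\rho)$. Indeed, given $\rho$ and $h_1\le\dots\le h_c\le M$, insert
$$h_1,h_1,h_2,h_2,\dots,h_c,h_c\tag{3}$$
just before the first $M$ of $\rho$. Repeated cancellations $(h,h,M)\to M$ then give the decomposition $(\{h_1,\dots,h_c\},\rho)$.

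## 3 Our Techniques

**The oracle sees four partitions.** The function $r\mapsto\operatorname{MSS}(a,r)$ is convex [Kus21], so it is described by the multiset of its increments. We call this integer partition the *spectrum* of $a$. By Theorem 2.1, the oracle depends on the inner list $a$ only through the spectra of the four lists $a^{ij}$.

The main step is to find how these four partitions are related. A cancellation removes the same part from all four, so the cycles are their common content. What remains is, essentially, every second entry of each flank of the residue. Deleting an end entry swaps the odd and even entries of that flank. Subtracting two spectra therefore removes the cycles and exposes one flank.

**Recovery is a search for breakpoints.** With two queries we can read the $t$-th largest part of a spectrum. A partition of $n$ has $O(\sqrt n)$ distinct part sizes, and the places where the size drops become sparser as $t$ grows. We find them with grids whose spacing grows with $t$. A two-round algorithm must prepare for drops at each of $\log n$ scales. A third round removes this cost.

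**Hiding a bit at one position.** For a suitable family of inputs, each query can be simulated by three values of a function $G_Y(t)=\sum_{y\in Y}(y-t)_+$. Replacing $z,z$ by $z-1,z+1$ in $Y$ changes this function only at $t=z$. Packing $\Theta(\sqrt n)$ such pairs gives the adaptive lower bound. For two rounds we also hide $z$ inside a window. A third element compensates for the position of $z$, so that no evaluation outside the window reveals it.

## 4 Equivalence Classes of the DTW Distance Oracle

### 4.1 The Spectrum of a List

The first lemma is a known greedy rule (see Section 7). We prove it in the form we need.

**Lemma 4.1 (Spectrum).** *For every list $b$ there is a unique multiset $\Lambda(b)$ of $\lceil\#b/2\rceil$ positive integers such that $\operatorname{MSS}(b,r)$ is the sum of its $r$ smallest elements, for all $0\le r\le\lceil\#b/2\rceil$. Moreover, $\Lambda(b)=\{h\}\uplus\Lambda(b')$ in each of the following cases:*

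*(i) $b'$ is obtained from $b$ by a cancellation that records $h$.*

*(ii) $h$ is an end entry of $b$ that is at most its neighbor, and $b'$ is $b$ without these two entries. This includes the case where $b=(h)$ and $b'$ is empty.*

*Proof.* We show that in both cases
$$\operatorname{MSS}(b,r)=\min\{\operatorname{MSS}(b',r),\ h+\operatorname{MSS}(b',r-1)\}.\tag{4}$$
The right side is the optimum for $b'$ together with one extra item, the *token*, which has weight $h$ and is adjacent to nothing.

In case (i), let $x,h,y$ be replaced by $z=x-h+y$. If a selection in $b$ meets the triple in $x$ alone or in $y$ alone, that entry can be exchanged for $h$ at no extra cost. So we may assume that the selection meets the triple in $\emptyset$, $\{h\}$ or $\{x,y\}$. On the other side $z\ge h$, so a selection that contains $z$ but not the token can exchange $z$ for the token. This leaves $\emptyset$, $\{\text{token}\}$ and $\{z,\text{token}\}$. The three options on the two sides correspond in order. They have equal sizes, equal weights, and the same conflicts with the other entries.

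In case (ii), a selection that contains the neighbor of $h$ can exchange it for $h$. Once the neighbor is excluded, $h$ is a token.

This proves (4). A smallest entry of a nonempty list always admits (i) or (ii), so existence and the stated identity follow by induction. Uniqueness holds because the elements of $\Lambda(b)$ are the increments of $\operatorname{MSS}(b,\cdot)$. ∎

**Lemma 4.2 (The Four Spectra).** *Let $(C,\rho)$ be a decomposition of $a$, with $\rho$ as in (1). For all $i,j\in\{0,1\}$,*
$$\Lambda(a^{ij})=C\uplus\Lambda(\rho^{ij}).$$
*The multiset $\Lambda(\rho^{ij})$ consists of $u_{1+i},u_{3+i},\dots$, of $v_{1+j},v_{3+j},\dots$, and of at most one copy of $M$. This copy is present if $i\equiv p$ and $j\equiv p'\pmod 2$.*

*Proof.* For the first statement, consider one cancellation $a\to a'$ at the triple $x,h,y$. It suffices to show that $\Lambda(a^{ij})=\{h\}\uplus\Lambda(a'^{\,ij})$. There are three cases.

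- If both $x$ and $y$ survive in $a^{ij}$, this is rule (i).
- If only $y$ survives, then $a^{ij}$ begins with $h,y$. Removing these two entries leaves $a'^{\,ij}$, so rule (ii) applies. The case where only $x$ survives is symmetric.
- If neither survives, then $a^{ij}=(h)$ and $a'^{\,ij}$ is empty.

For the second statement, apply rule (ii) at the left end of $\rho^{ij}$ for as long as the first entry belongs to the left flank. Its neighbor is always larger or absent. This records $u_{1+i},u_{3+i},\dots$ and does not touch the right flank. Do the same at the right end. At most two copies of $M$ remain, and they contribute at most one $M$ to the spectrum.

If $i\equiv p$ and $j\equiv p'$, then $\rho^{ij}$ contains every $M$ of $\rho$ and an even number of entries from each flank. The flanks are removed in pairs, so $M$ remains. ∎

**Lemma 4.3 (Inversion).** *The number $\#a$ and the four spectra $\Lambda(a^{ij})$ determine $(C,\rho)$. In particular, the decomposition of $a$ is unique.*

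*Proof.* By Lemma 4.2, $M$ is the largest number in any of the four spectra. For $h<M$, subtract the multiplicity of $h$ in $\Lambda(a^{10})$ from its multiplicity in $\Lambda(a^{00})$. The result is $(-1)^{t+1}$ if $h=u_t$, and it is $0$ if $h\notin U$. This determines $U$. Comparing $\Lambda(a^{01})$ with $\Lambda(a^{00})$ determines $V$ in the same way.

Removing the flank contributions from $\Lambda(a^{00})$ gives the elements of $C$ below $M$. Finally, $\#a=p+p'+\nu+2\,\#C$ by (2). Parity determines $\nu\in\{1,2\}$. The equation then gives $\#C$, and hence the multiplicity of $M$ in $C$. ∎

### 4.2 Characterization of the Classes

For a binary sequence $x$, put
$$\tau(x)=\Big\lfloor\frac{\#\mathrm{runs}(x)-1}{2}\Big\rfloor=\#\Lambda(\operatorname{in}(x)).$$
Let $T_x(t)$ be the sum of $\Lambda(\operatorname{in}(x))$ after its $t$ largest elements are discarded. Thus $T_x(t)=0$ for $t\ge\tau(x)$.

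In a trimming, $s^*$ and $q^*$ agree at both ends, so their numbers of runs have the same parity. If $s^*$ has at least as many runs as $q^*$, the MSS term in Theorem 2.1 is the sum of the $\tau(s^*)-\tau(q^*)$ smallest elements of $\Lambda(\operatorname{in}(s^*))$. This equals $T_{s^*}(\tau(q^*))$, while $T_{q^*}(\tau(s^*))=0$. The other case is symmetric. Hence, for $s$ and $q$ not both constant,
$$d_{\mathrm{DTW}}(s,q)=\min_{(s^*,q^*)}\big[\operatorname{del}(s^*,q^*)+T_{s^*}(\tau(q^*))+T_{q^*}(\tau(s^*))\big].\tag{5}$$

**Definition 4.1 (Signature).** If $s$ has at most two runs, then $\operatorname{sig}(s)=s$. Otherwise $\operatorname{sig}(s)$ consists of the first character of $s$, the lengths $\alpha$ and $\omega$ of its first and last runs, and the decomposition of $\operatorname{in}(s)$.

*Query Sequence Construction.* We use the queries with long end runs from [HLWZZ23, Theorem 6.7], with slightly different lengths. For $c,c'\in\{0,1\}$ and $0\le t\le n$, the *probe* $P_{cc'}(t)$ starts with $c$, ends with $c'$, and has $\tau(P_{cc'}(t))=t$. Its end runs have length $2n$ and its other runs have length $1$, so its length is at most $6n$. Put $D_{cc'}(t)=d_{\mathrm{DTW}}(s,P_{cc'}(t))$.

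**Lemma 4.4 (Probes).** *Let $s$ have length at most $n$.*

*(a) Suppose that $s$ has at least three runs. Let $i=1$ if $c$ differs from the first character of $s$, and $i=0$ otherwise. Define $j$ likewise from $c'$ and the last character. Let $s^*$ be $s$ without its first $i$ and last $j$ runs. Then*
$$D_{cc'}(t)=i\alpha+j\omega+T_{s^*}(t)+(t-\tau(s^*))_+.\tag{6}$$

*(b) The four functions $D_{cc'}$ and the answers to the queries $0$ and $1$ determine $\operatorname{sig}(s)$.*

*Proof.* (a) The spectrum of the inner list of the probe consists of $t$ ones. So (6) is the term of (5) in which only $s$ is trimmed. Since $T_{s^*}(0)$ is a sum of lengths of distinct inner runs, we have $i\alpha+j\omega+T_{s^*}(t)\le n$, and this term is at most $2n$. Every other trimming deletes at least $2n$ characters from the probe.

(b) The sequence $s$ has at most two runs exactly when $D_{cc'}(0)=0$ for some $c,c'$. In that case $c$ and $c'$ are its end characters. The queries $0$ and $1$ count its ones and zeros, so $s$ is determined.

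Otherwise let $a=\operatorname{in}(s)$. By (6), $D_{cc'}$ strictly decreases until $t=\tau(s^*)$ and then strictly increases. Its minimum is $i\alpha+j\omega$, which vanishes only for $i=j=0$. This identifies the end characters of $s$, and so the pair $(i,j)$ that belongs to each function. The minima then give $\alpha$ and $\omega$.

The successive decreases of $D_{cc'}$ are the elements of $\Lambda(\operatorname{in}(s^*))=\Lambda(a^{ij})$. The end characters and $\tau(s)=\#\Lambda(a)$ give the number of runs, and hence $\#a$. Now apply Lemma 4.3. ∎

**Theorem 4.5 (Characterization of DTW Equivalence).** *$s\equiv s'$ if and only if $\operatorname{sig}(s)=\operatorname{sig}(s')$.*

*Proof.* If $s\equiv s'$, apply Lemma 4.4(b) with $n$ at least the length of both sequences.

For the converse we may assume that there are at least three runs. By (2), the signature determines the number of runs, and hence both end runs. By Lemma 4.2 it determines the four spectra. So for every $q$ it determines the available trimmings and every term of (5). ∎

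**Corollary 4.6 (Exactly Recoverable Sequences).** *A sequence is alone in its class if and only if its inner list is empty or has the form (1) with an arbitrary number $\nu\ge1$ of copies of $M$.*

*Proof.* The empty case is immediate. Otherwise let $(C,\rho)$ be the decomposition of the inner list.

Suppose that some cycle is smaller than $M$. Insert (3) before the first $M$ of $\rho$, or insert its reversal after the last $M$. Both lists have decomposition $(C,\rho)$. Their first copies of $M$ are in different positions, so the class has at least two members.

Suppose that all cycles equal $M$, and undo the cancellations one at a time. Each step replaces an entry $z\le M$ by $x,M,y$, where $x,y\ge M$ and $x-M+y=z$. This forces $x=y=z=M$. So the only list with this decomposition is $\rho$ with $2\,\#C$ more copies of $M$ at its peak. Conversely, all cycles of a list of the stated form equal $M$. ∎

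### 4.3 Counting the Classes

An *overpartition* of $w$ is a partition of $w$ in which each part size that occurs is either marked or unmarked [CL04]. Their numbers $\bar p(1),\bar p(2),\dots$ are $2,4,8,14,24,40,\dots$. Hardy and Ramanujan [HR18] showed that $\bar p(w)\sim e^{\pi\sqrt w}/(8w)$.

**Theorem 4.7 (Number of Classes).** *Equivalent sequences have the same length. The number of classes of length $n$ is*
$$2n+\sum_{w=1}^{n-2}(n-1-w)\,\bar p(w)\ \sim\ \frac{e^{\pi\sqrt n}}{2\pi^2}.$$
*The number of classes of length at most $n$ is asymptotic to $\sqrt n\,e^{\pi\sqrt n}/\pi^3$.*

*Proof.* The answers to the queries $0$ and $1$ add up to the length. The $2n$ sequences of length $n$ with at most two runs form singleton classes.

Every other class is given by $(\alpha,\omega)$ and a triple $(c,C,\rho)$. Here $c$ is the first character, $\rho$ has the form (1), and $C$ is any multiset of positive integers at most $M$. By (3), all such data occur. If $w=\operatorname{sum}(\rho)+2\operatorname{sum}(C)$, there are $n-1-w$ choices of $(\alpha,\omega)$.

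Map the triple to the partition of $w$ whose parts are the entries of $\rho$ and two copies of each element of $C$. Mark a size $h<M$ if $h\in U$, and mark $M$ if $c=1$. To invert this map, take any overpartition of $w$, and let $\mu_h$ be the multiplicity of the part $h$. Its largest part is $M$, and the marks give $c$ and $U$. The multiplicities $C_h$ of the cycles must satisfy
$$\mu_h-\mathbf 1[h\in U]=\mathbf 1[h\in V]+2C_h\quad(h<M),\qquad\qquad \mu_M=\nu+2C_M.$$
The left sides are nonnegative and $\mu_M\ge1$, so there is exactly one solution $(V,\nu,C)$. The map is therefore a bijection, which proves the formula.

The sum in the formula equals $\sum_{v\le n-2}\sum_{1\le w\le v}\bar p(w)$. For fixed $\beta$, the Stolz–Cesàro theorem gives
$$\sum_{w\le n}(1+o(1))\,w^{\beta}e^{\pi\sqrt w}\sim\frac2\pi\,n^{\beta+1/2}e^{\pi\sqrt n}.$$
Applying this twice gives the first asymptotic formula. A third application gives the second. ∎

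## 5 Recovery with Adaptive DTW Distance Oracle Queries

### 5.1 Lower Bounds

**Theorem 5.1 (Lower Bounds for Equivalence Class Recovery).** *A randomized algorithm needs $\Omega(n)$ queries in one round, $\Omega(\sqrt{n\log n})$ queries in two rounds, and $\Omega(\sqrt n)$ queries in any number of rounds. This holds for binary queries of unrestricted length.*

Let $n$ be large and $N=\lfloor n/4\rfloor$. For a multiset $Y$ of positive integers and an integer $t\ge0$, put
$$G_Y(t)=\sum_{y\in Y}(y-t)_+.$$
Call a family of such multisets *admissible* if its members have a common size $M$, a common maximum $Z$, and sums at most $N$.

**Lemma 5.2 (Simulation).** *An $r$-round recovery algorithm with $Q$ queries yields an $r$-round algorithm that identifies an unknown member $Y$ of any admissible family from $3Q$ evaluations of $G_Y$, with at least the same success probability.*

*Proof.* Let $\lambda_t=\#\{y\in Y:y\ge t\}$ for $1\le t\le Z$. Then $M=\lambda_1\ge\dots\ge\lambda_Z\ge1$ and $\sum_{t'>t}\lambda_{t'}=G_Y(t)$. Define
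$$s_Y=0\ 1^{\lambda_Z}0^{\lambda_Z}\cdots1^{\lambda_1}0^{\lambda_1}\ 1^M\ 0.$$
Its length is $2\operatorname{sum}(Y)+M+2\le 3N+2\le n$. By (3), its inner list has cycles $C=\{\lambda_1,\dots,\lambda_Z\}$ and residue $(M)$. Since $C$ determines $Y$, different multisets $Y$ give different classes.

By Lemma 4.2, the spectrum is $C\uplus\{M\}$ for $i=j=0$, and it is $C$ in the other three cases. So if $s^*=s_Y$, then $T_{s^*}(0)=M+G_Y(0)$ and $T_{s^*}(t)=G_Y(t-1)$ for $t\ge1$. If a run of $s_Y$ has been trimmed, then $T_{s^*}(t)=G_Y(t)$.

A trimming removes at most two runs from a query $q$, so $\tau(q^*)\in\{\tau(q)-1,\tau(q)\}$. Everything else in (5) depends only on $q$ and $Z$. Hence $d_{\mathrm{DTW}}(s_Y,q)$ can be computed from the values of $G_Y$ at the nonnegative points among $\tau(q)-2$, $\tau(q)-1$ and $\tau(q)$. ∎

*Proof of Theorem 5.1.* By Lemma 5.2, it suffices to bound the number $Q$ of evaluations of $G_Y$. All three cases use the following identity for integers $z$ and $t$:
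$$(z-1-t)_++(z+1-t)_+-2(z-t)_+=\mathbf 1[t=z].\tag{7}$$

**Any number of rounds.** Let $K=\lfloor\sqrt N\rfloor-2$. For bits $\beta=(\beta_2,\dots,\beta_{K+1})$, put
$$Y_\beta=\{K+2\}\uplus\biguplus_{z=2}^{K+1}\{z-\beta_z,\ z+\beta_z\}.$$
Each sum is $(K+2)^2-2\le N$, and the family is admissible. By (7),
$$G_{Y_\beta}(t)=G_{Y_{\mathbf 0}}(t)+\beta_t,\tag{8}$$
where $\beta_t=0$ outside $2\le t\le K+1$. So an evaluation reads at most one bit of $\beta$. With fewer than $K$ evaluations, a uniformly random $\beta$ is identified with probability at most $1/2$. Thus $Q\ge K$.

**Setup for one and two rounds.** We will draw a random pair $(Y,z)$ such that $z$ occurs twice in $Y$. Let $Y'$ be $Y$ with $z,z$ replaced by $z-1,z+1$. The input is $Y$ or $Y'$, each with probability $1/2$.

By averaging, fix the coins of the algorithm so that it succeeds with probability at least $2/3$ on this distribution. If its run on $Y$ never evaluates at $z$, then by (7) its run on $Y'$ is identical, and one of the two outputs is wrong. Therefore
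$$\Pr[\text{the run on }Y\text{ evaluates at }z]\ge 1/3.\tag{9}$$

**One round.** Let $Z=\lfloor N/3\rfloor$, let $z$ be uniform in $\{2,\dots,Z-1\}$, and let $Y=\{z,z,Z\}$. The possible $Y$ and $Y'$ form an admissible family. The evaluation points are fixed, so (9) gives $Q\ge(Z-2)/3$.

**Two rounds.** A *scale* is a power of two $J\in[N^{0.6},N^{0.9}]$. There are $L=\Theta(\log N)$ scales. Let $K$ now be the largest power of two with $12LK^2\le N$. Then $K=\Theta(\sqrt{N/\log N})$, and for large $N$ every scale satisfies $4K\le J\le K^2$.

For each scale $J$, divide $[J,2J)$ into $K$ *windows* of width $J/K$. Declare a uniformly random set of $K^2/J$ of them *active*. For each active window $W=[b,b+w)$, choose $v_W$ independently and uniformly from $\{1,\dots,w/4\}$, and set $z_W=b+v_W$. Put the three numbers
$$z_W,\qquad z_W,\qquad b+w-2v_W$$
into $Y$. Also put $Z=\lfloor N/2\rfloor$ into $Y$ once. Finally, choose a uniformly random scale and a uniformly random active window $W^*$ of that scale, and let $z=z_{W^*}$.

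Each scale contributes at most $(K^2/J)\cdot 6J=6K^2$ to the sum, so $\operatorname{sum}(Y)\le N$. The size and maximum are fixed. Hence the possible $Y$ and $Y'$ form an admissible family.

The three numbers of an active window $W$ lie in $W$, and their sum $3b+w$ does not depend on $v_W$. Consequently, *$G_Y(t)$ does not depend on $v_W$ when $t\notin W$.*

Let $S_1$ and $S_2$ be the sets of points evaluated in the two rounds of the run on $Y$. The set $S_1$ is fixed, and $W^*$ is uniform among $LK$ disjoint windows. So
$$\Pr[W^*\cap S_1\ne\emptyset]\le\frac{Q}{LK}.$$

Now condition on the set of active windows, and let $W$ be an active window of scale $J$ that misses $S_1$. The first-round answers do not depend on $v_W$, so $S_2$ is independent of $v_W$. Hence
$$\Pr[z_W\in S_2]\le\frac{4K}{J}\,\mathbb E\,|S_2\cap W|.$$
Independently of the values $v$, we have $W^*=W$ with probability $J/(LK^2)$. The factors of $J$ cancel, and summing over these disjoint windows gives
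$$\Pr[W^*\cap S_1=\emptyset\text{ and }z\in S_2]\le\frac{4}{LK}\,\mathbb E\,|S_2|\le\frac{4Q}{LK}.$$
This holds for every set of active windows, and so it holds unconditionally. By (9), $5Q/(LK)\ge1/3$. Thus $Q\ge LK/15=\Omega(\sqrt{n\log n})$. ∎

### 5.2 Matching Upper Bounds

**Theorem 5.3 (Strategies for Equivalence Class Recovery).** *There are deterministic algorithms that use $O(n)$ queries in one round, $O(\sqrt{n\log n})$ queries in two rounds, and $O(\sqrt n)$ queries in three rounds. Every query has length at most $6n$.*

*Proof.* It suffices to find the signature, since (3) then gives a member of the class. In one round we ask every query of Lemma 4.4(b).

The other two algorithms include the queries $0$, $1$ and the four probes $P_{cc'}(0)$ in their first round. If these show that $s$ has at most two runs, we are done. Otherwise we learn the four functions $D=D_{cc'}$ in parallel. Fix one of them and put
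$$x_t=1+D(t-1)-D(t)\quad(1\le t\le n),\qquad\qquad x_t=0\quad(t>n).$$
By (6), $x_t$ is one more than the $t$-th largest element of the spectrum when $t\le\tau(s^*)$, and it is $0$ afterwards. So $x_1\ge x_2\ge\dots\ge0$ are integers with sum at most $2n$. *Reading* one $x_t$ costs at most two queries, and the $x_t$ together with $D(0)$ determine $D$.

Let $B=\lceil\sqrt n\rceil$. We read $x_1,\dots,x_B$ in the first round. The remaining indices up to $n$ are covered by $O(\log n)$ intervals $I_\ell=[2^\ell B,\,2^{\ell+1}B]$, for $\ell=0,1,\dots$. Let $\delta_\ell=x_{2^\ell B}-x_{2^{\ell+1}B}$. Summation by parts gives
$$\sum_\ell 2^\ell\delta_\ell\le\frac1B\sum_{t\ge1}t\,(x_t-x_{t+1})=\frac1B\sum_{t\ge1}x_t\le2B.\tag{10}$$

To *refine* an interval of length $w$ with step $g$, we read every $g$-th point and both endpoints. This takes at most $w/g+2$ readings and cuts the interval into cells of length at most $g$. Call a cell *open* if the values at its ends differ. By monotonicity, $x$ is constant on every other cell. At any stage, $I_\ell$ contains at most $\delta_\ell$ open cells.

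*Algorithm with two rounds.* Let $\gamma=\lceil\sqrt{\log n}\,\rceil$.

1. Refine each $I_\ell$ with step $2^\ell\gamma$. This takes $O((B/\gamma+2)\log n)$ readings.
2. Read the interior of every open cell. By (10), this takes at most $\sum_\ell\delta_\ell2^\ell\gamma\le2B\gamma$ readings.

The total is $O(\sqrt{n\log n})$.

*Algorithm with three rounds.*

1. Refine each $I_\ell$ with step $\lceil2^{3\ell/2}\rceil$. This takes at most $\sum_\ell(2^{-\ell/2}B+2)=O(B)$ readings.
2. Refine each open cell of $I_\ell$ with step $2^\ell$. By (10), this takes at most $\sum_\ell\delta_\ell(2\cdot2^{\ell/2}+2)\le8B$ readings.
3. Read the interior of every new open cell. This takes at most $\sum_\ell\delta_\ell2^\ell\le2B$ readings.

The total is $O(\sqrt n)$. ∎

## 6 Sketching and Streaming Binary DTW

In the one-way problem, Alice holds $s$ and Bob holds $q$, both of length at most $n$. Alice sends one message, and Bob must output $d_{\mathrm{DTW}}(s,q)$. In the streaming problem, each of the two sequences is read once from left to right, in any interleaving.

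**Theorem 6.1 (Exact Sketching and Streaming).**

*(a) In both problems, a randomized solution with success probability $2/3$ needs $\Omega(\sqrt n)$ bits.*

*(b) There is a deterministic one-way protocol with $(\pi/\ln2)\sqrt n+O(\log n)$ bits.*

*(c) There is a deterministic streaming algorithm with $O(\sqrt n)$ bits of space.*

*Proof.* (a) In the INDEX problem Alice has $K$ bits, and Bob must output one of them, chosen by his input. This requires $\Omega(K)$ bits of one-way communication, even with public randomness [KNR99].

Take $K=\lfloor\sqrt N\rfloor-2$ and the multisets $Y_\beta$ from Section 5.1. Alice forms $s=s_{Y_\beta}$. To learn $\beta_z$, Bob forms $q=0(10)^{z+1}$. The end characters agree, and $\tau(q)=z+1\le\tau(s)$. So (5) and (8) give
$$d_{\mathrm{DTW}}(s,q)=T_s(z+1)=G_{Y_\beta}(z)=G_{Y_{\mathbf 0}}(z)+\beta_z.$$
This reveals $\beta_z$. A streaming algorithm that reads $s$ before $q$ is a one-way protocol, so the bound also applies to space.

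(b) Alice sends the index of her class. Theorem 4.7 bounds its length.

(c) We first store a multiset of positive integers with sum at most $n$ in $O(\sqrt n)$ bits. Let $B=\lceil\sqrt n\rceil$. Store the multiplicities of $1,\dots,B$. There are at most $B$ larger elements. Sort them in decreasing order, pad them with zeros to length $B+1$, and store their consecutive differences.

Each of these two vectors $(\xi_1,\dots,\xi_B)$ is nonnegative and satisfies $\sum_t t\xi_t\le n$. Since $1+\xi_t\le(B/t)(1+t\xi_t/B)$,
$$\sum_{t=1}^B\ln(1+\xi_t)\le\ln\frac{B^B}{B!}+\frac nB\le2B.$$
So self-delimiting codes for the $\xi_t$ take $O(\sqrt n)$ bits in total. A scan finds any multiplicity with $O(\log n)$ extra bits. By repeated scans we can compute tail sums, or rewrite the code after an insertion or deletion, in $O(\sqrt n)$ space.

For each sequence, we maintain its first run, the length of its current run, and the decomposition $(C,\rho)$ of its completed inner runs. We store $\rho$ as $(U,V,M,\nu)$. By (2), each of $C$, $U$ and $V$ has sum at most $n$.

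Suppose that an inner run of length $y$ ends. While $\rho$ ends with entries $x,h$ such that $h\le\min(x,y)$, remove them, add $h$ to $C$, and replace $y$ by $x-h+y$. Then append $y$ to $\rho$. The stored list is irreducible throughout, and each step is a valid cancellation of the full inner list. So we end with both signatures.

Lemma 4.2 gives the required spectra, where $M$ is included exactly when it is needed to reach the size stated in Lemma 4.1. Formula (5) then gives the distance. If both sequences are constant, the distance is $0$ when their characters agree and the larger length otherwise. ∎

**Remark.** If Bob's sequence may have length $6n$, then the constant $\pi/\ln 2$ is optimal for deterministic protocols. By Lemma 4.4(b), different classes then need different messages.

## 7 Related Work

**Recovery from distance oracles.** The model, the equivalence relation and the probe queries come from [HLWZZ23]. Their non-adaptive lower bound uses pairs of inputs that can be separated only by queries whose number of runs lies in a short interval. Identity (7) plays the same role here, in a form that allows many such pairs to be combined in one input. The follow-up [HLWZZ26] concerns exact non-adaptive recovery, and its table of results lists the earlier bound of $2n$ for equivalence classes.

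**Binary DTW.** Abboud et al. [ABW15] reduced binary DTW to MSS, and their algorithm already tracks the four lists $a^{ij}$. Schaar et al. [SFN20] used this reduction to compute binary means. Kuszmaul [Kus21] computed binary DTW in linear time, and proved on the way that the increments of MSS are nondecreasing. The contraction rule in Lemma 4.1 is folklore, familiar from the task *Backup* of the 2007 Asia-Pacific Informatics Olympiad. Csűrös [Csu04] uses a related merging rule for maximum-scoring segment sets. These earlier facts suffice for a crude $2^{O(\sqrt n)}$ bound on the number of classes, although we have not seen this noted. The characterization and the exact count rest on Lemmas 4.2 and 4.3.

**Rainflow counting and persistence.** Rainflow counting was introduced by Matsuishi and Endo [ME68]. Its mathematical theory, including independence of the order of cancellations, is developed in [BS96]. View a binary sequence as a walk that steps up on $1$ and down on $0$. Our cancellation is then the four-point rainflow rule, with only the range of each cycle retained. The same rule and the shape (1) appear in the computation of persistent homology for functions on the line [Gli23]. A similar reduction of runs gives the solitons of the box-ball system [TS90]. What is new here is that this statistic, together with the end runs, is a complete invariant for the DTW oracle.

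## 8 Open Problems

First, we know the leading constant for the number of bits in a class, but not for the number of adaptive queries. Does the adaptive query complexity divided by $\sqrt n$ converge, and to what?

Second, our bounds are for the worst case, and the classes have very different sizes. What is the entropy of the class of a uniformly random sequence, and how many queries recover it on average?

Third, Theorem 6.1 concerns exact distances. What is the optimal one-way complexity of approximating binary DTW within a factor of $1+\varepsilon$, as a function of both $n$ and $\varepsilon$?

Finally, the extra query character $1/2$ makes every class a singleton [HLWZZ23]. What are the classes when the extra character lies outside $[0,1]$?
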